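# Distribution-free confidence bands for convex median fits: the critical dimension is six

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically distributed, with $X_i$ in a known bounded open convex subset of $\mathbb R^d$. Using sign-tests, we construct a confidence band for the convex function that minimizes the expected absolute error. Its coverage is guaranteed for every $n$ and every distribution, whether or not the conditional median is convex. Under a mild support and tail condition and local bounds on the density, we bound its width inside regions where the target is strongly convex with Lipschitz gradient. For $d\le5$ the width is of order $(\log(n)/n)^{2/(d+4)}$, which is optimal even if convexity and Gaussian errors are assumed. For $d=6$ the same holds up to a logarithmic factor. For every $d\ge7$ we show that any distribution-free procedure loses a power of $n$, even at a single point and with a known uniform design.

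## 1. Introduction

Let $\Omega\subset(0,1)^d$ be a nonempty open convex set, and let $(X_i,Y_i)$, $1\le i\le n$, be independent with an unknown distribution $P$ on $\Omega\times\mathbb R$. For a distribution $Q$ on this space and a $Q$-integrable convex function $g:\Omega\to\mathbb R$, put

$$R_Q(g):=\int\bigl(|y-g(x)|-|y|\bigr)\,Q(dx,dy).$$

We call the minimizers of $R_Q$ the *convex fits* of $Q$ and denote their set by $\mathcal M(Q)$. An integrable convex conditional median is a convex fit. In general, a convex fit is a best convex predictor under absolute loss. A band $(\hat L,\hat U)$ is *distribution-free* at level $\alpha\in(0,1)$ if

$$\mathbb P_Q\bigl(\hat L\le g\le\hat U\text{ on }\Omega\text{ for all }g\in\mathcal M(Q)\bigr)\ge1-\alpha\quad\text{for every }Q.\tag{1}$$

For $d=1$ and a fixed design, Dümbgen [5] obtained adaptive confidence bands from a single assumption, convexity of the median curve. Requirement (1) drops this assumption too. The question is what that costs in width.

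Put $\rho_n:=\log(n+1)/n$. At a smooth, strongly convex function, a band that assumes convexity cannot be narrower than order $\rho_n^{2/(d+4)}$. Under the regularity conditions (A1–3) below, our distribution-free band attains this order for $d\le5$, and attains it up to a factor $(\log n)^{2/5}$ for $d=6$ (Theorem 1). The conditions allow the median to be non-convex outside the region considered. For $d\ge7$, every distribution-free upper confidence bound is off by at least order $n^{-2/(d+4+1/15)}$ in the Gaussian model with uniform design (Theorem 3). So, as far as powers of $n$ are concerned, the convexity assumption can be dropped for free precisely when $d\le6$.

The number six arises as follows. A Lipschitz convex function has, roughly, $3/2$ derivatives in $L^2$. Quadratic statistics certify at the parametric rate that the residual signs are uncorrelated with all functions having $d/4$ derivatives in $L^2$. This suffices if $d/4\le3/2$. For $d\ge7$ we hide violations of convexity along randomly wrinkled hypersurfaces, where they move the convex fit but cannot be detected.

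Optimal bands for correctly specified convex functions in Gaussian white noise are due to Dümbgen [4] for $d=1$ and to Datta, Mukherjee and Sen [3] for general $d$. Yang and Barber [12] give bands for the univariate isotonic projection of an arbitrary signal in subgaussian noise. They use a contraction property specific to that projection. For the regression function or conditional median itself, distribution-free intervals cannot in general shrink when $X$ is nonatomic; see Barber [1] and Medarametla and Candès [11]. Cheng and Zhang [2] also find a transition between dimensions six and seven. Theirs concerns the integrated risk of convex least squares in a correctly specified model and comes from the boundary of the domain. Ours concerns all procedures at an interior point.

Section 2 introduces the test statistics and Section 3 the band. Upper bounds on its width are in Section 4, and lower bounds are in Section 5. We do not give an efficient algorithm for the band, and we do not determine the exact exponent for $d\ge7$.

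## 2. Definition of the test statistics

We write $Q\phi$ for $\int\phi\,dQ$ and $Q(C)$ for the $Q$-probability that $X\in C$. As in [5], we use the asymmetric sign $\operatorname{sgn}(y):=1\{y>0\}-1\{y\le0\}$ and triangular kernels. For $\delta>0$ and $v\in\delta\mathbb Z^d$ let

$$\psi_{\delta,v}(x):=\prod_{i=1}^d\bigl(1-|x_i-v_i|/\delta\bigr)^+,\qquad\text{so that }\sum_v\psi_{\delta,v}=1 .$$

Let $\mathcal L$ consist of the constant $-\infty$ and all affine functions whose coefficients are multiples of $2^{-\lceil\log_2n\rceil}$ in $[-n,n]$. For $\ell\in\mathcal L$ and a half-open dyadic cube $C\subset[0,1)^d$ of side $s\ge n^{-2}$, put

$$\sigma(x,y)=\sigma_{C,\ell}(x,y):=1_C(x)\operatorname{sgn}(y-\ell(x)).$$

On a block of $N\ge2$ observations we consider the statistics

$$S_{C,\ell}:=\frac1N\sum_i\sigma(X_i,Y_i),$$

$$V_{C,\ell,\delta}:=\frac1{N(N-1)}\sum_{i\ne j}\sigma(X_i,Y_i)\,\sigma(X_j,Y_j)\sum_v\psi_{\delta,v}(X_i)\psi_{\delta,v}(X_j),$$

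where $\delta\in[n^{-2},s]$ is a power of two. The first measures an excess of one sign in $C$. The second measures whether observations at distance about $\delta$ tend to share their sign. Quadratic statistics of this kind are classical in nonparametric testing [7]. Lee and Barber [9] use repeated covariate values in a related way for distribution-free inference.

Let $\mathcal W$ be the family of all these statistics. They take values in $[-1,1]$, and $\log|\mathcal W|\asymp\log n$.

## 3. Definition and basic properties of the band

Split the sample into $k:=\lceil16\log(2|\mathcal W|/\alpha)\rceil$ blocks of size $N:=\lfloor n/k\rfloor\asymp1/\rho_n$. If $N<2$, use the trivial band. For each $W\in\mathcal W$ we apply a sign-test to its $k$ block values, a device familiar from median-of-means estimation [10] and from [8]. A number $\mu$ is accepted if fewer than $3k/4$ of the values exceed $\mu$ and fewer than $3k/4$ are below $\mu$. Let $\hat I_W$ be the smallest closed interval with endpoints in $n^{-2}\mathbb Z$ containing all accepted numbers. Define

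$$\hat{\mathcal Q}:=\bigl\{Q:\text{ for each }W\in\mathcal W,\text{ some median of }W\text{ under }Q\text{ lies in }\hat I_W\bigr\}.$$

Let $\hat L$ and $\hat U$ be the pointwise infimum and supremum of all $g\in\mathcal M(Q)$ with $Q\in\hat{\mathcal Q}$. The intervals $\hat I_W$ have finitely many possible values, so no measurability problems arise.

To analyze the band, let $\mathcal N_n$ be the nonrandom set of all $Q$ such that

$$|\mathbb E_QW-\mathbb E_PW|\le\operatorname{sd}_Q(W)+4\operatorname{sd}_P(W)+n^{-2}\quad\text{for all }W\in\mathcal W.\tag{2}$$

**Proposition 1.** *The band satisfies (1). Moreover, $\mathbb P_P(\hat{\mathcal Q}\subset\mathcal N_n)\to1$ for every $P$.*

*Proof.* By Hoeffding's inequality, a given true median is rejected with probability at most $2e^{-k/8}\le\alpha/|\mathcal W|$. This gives (1).

Under $P$, each block value lies within $4\operatorname{sd}_P(W)$ of $\mathbb E_PW$ with probability at least $15/16$. Except on an event of probability at most $|\mathcal W|e^{-9k/128}\to0$, at least $3k/4$ of the values do so for every $W$. Then all accepted numbers lie in this range too. Since a median and the mean differ by at most one standard deviation, (2) follows for all $Q\in\hat{\mathcal Q}$. □

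Convex fits are linked to signs by the following inequalities.

**Lemma 1.** *Let $g\in\mathcal M(Q)$, and let $\phi\ge0$ be bounded. If $g+\phi$ is convex, then $Q(\phi\operatorname{sgn}(y-g))\le0$. If $g-\phi$ is convex, then $Q(\phi\operatorname{sgn}(g-y))\le0$.*

*Proof.* The right derivative of $\lambda\mapsto R_Q(g\pm\lambda\phi)$ at zero is nonnegative. By dominated convergence it is the negative of the stated integral. □

## 4. Asymptotic properties

The following conditions concern only the width of the band, not its coverage.

**(A1)** Every open ball in $\Omega$ has positive $P$-probability, and $P(|Y|\le b(X)\mid X)\ge3/4$ almost surely for some $P$-integrable function $b\ge0$.

**(A2)** There are $f\in\mathcal M(P)$, an open ball $\Omega_o\subset\Omega$ and $c\in(0,1]$ with the following properties. On $\Omega_o$, $X$ has a density bounded by $1/c$. On $\{(x,y):x\in\Omega_o,\ |y-f(x)|\le c\}$, $P$ has a density $p$ with values in $[c,1/c]$.

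**(A3)** The function $f$ is differentiable on $\Omega_o$, and its tangent $f_t$ at $t$ satisfies

$$\frac c2|x-t|^2\le f(x)-f_t(x)\le\frac1{2c}|x-t|^2\quad\text{for all }x,t\in\Omega_o .$$

The tail condition in (A1) holds if $\mathbb E|Y|<\infty$. It also holds for a bounded regression function with Cauchy errors.

**Theorem 1.** *Suppose that (A1) holds.*

*(a) The set $\mathcal M(P)$ is nonempty. If all its members agree on a compact set $K\subset\Omega$, then $\sup_K(\hat U-\hat L)^+\to0$ in probability.*

*(b) If (A2–3) hold as well, then for every compact $K\subset\Omega_o$,*

$$\sup_K(\hat U-\hat L)^+=O_p(\epsilon_n),\qquad\epsilon_n:=\begin{cases}\rho_n^{2/(d+4)}&\text{if }d\le5,\\ \rho_n^{2/(d+4)}(\log n)^{2/5}&\text{if }d=6,\\ \rho_n^{6/(5d)}&\text{if }d\ge7.\end{cases}$$

In one dimension, if the convex model is correct, the same band has the Hölder rates of [5, Theorem 1(b)]. Strong convexity is not needed for this.

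**Theorem 2.** *Let $d=1$, and let (A1–2) hold with $\Omega_o=\Omega=(0,1)$. Suppose that $f$ is the conditional median and that $f'$ is Hölder continuous with exponent $\beta-1\in(0,1]$. With $\delta_n:=\rho_n^{1/(2\beta+1)}$, both $\sup_{(0,1)}(f-\hat L)^+$ and $\sup_{[\delta_n,1-\delta_n]}(\hat U-f)^+$ are $O_p(\delta_n^\beta)$.*

By Proposition 1 it suffices to bound $g-f$ uniformly over $g\in\mathcal M(Q)$ and $Q\in\mathcal N_n$, for large $n$. This is a deterministic task. We write $\lesssim$ for inequality up to a constant not depending on $n$, $Q$ or $g$.

*Proof of Theorem 1, step I: consistency.* Let $Q_n\in\mathcal N_n$ and $g_n\in\mathcal M(Q_n)$. Applying (2) to $S_{C,\ell}$ with constant $\ell$ shows that $Q_n\to P$ on all boxes $C\times(y,y']$ with dyadic $y,y'$. Every open set is a countable disjoint union of such boxes, so $Q_n\to P$ weakly.

We show that weak convergence alone forces a subsequence of $(g_n)$ to converge locally uniformly to a member of $\mathcal M(P)$. This gives the convergence in (a). It also gives $\mathcal M(P)\ne\emptyset$, because a finitely supported distribution has a convex fit, obtained from a linear program.

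Let $g\in\mathcal M(Q)$, and let $M>0$ satisfy $g\ge-M$. For $0\le\lambda\le1$ the function $g-\lambda(g\wedge M)$ is convex. In this direction the loss has derivative $-(|g|\wedge M)$ where $|y|<|g|$, and at most $|g|\wedge M$ elsewhere. Therefore

$$Q(|g|\wedge M)\le2Q(|y|\wedge M).\tag{3}$$

Suppose that $M_n:=\sup_{K}|g_n|\to\infty$ along a subsequence, for some compact $K\subset\Omega$ with nonempty interior. By convexity, $u_n:=g_n/M_n\ge-C_K$ on $\Omega$ for a constant $C_K\ge1$. By (3) and tightness, $Q_n(|u_n|\wedge C_K)\to0$. Hence the infimum of $|u_n|$ over any fixed ball in $\Omega$ tends to zero. By convexity the $u_n$ are then locally bounded above, hence locally equi-Lipschitz, and so they tend to zero uniformly on $K$. This contradicts $\sup_K|u_n|=1$.

Thus a subsequence of $(g_n)$ converges locally uniformly to a convex function $g$, and all these functions are bounded below by some $-B\le0$. For bounded convex $F$ and $\lambda\in[0,1]$, the function $g_n+\lambda(F-g_n\wedge M)$ is convex. Comparing its risk with that of $g_n$ involves only uniformly bounded integrands, so in the limit

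$$P\bigl(|y-g-\lambda(F-g\wedge M)|-|y-g|\bigr)\ge0.\tag{4}$$

Take $F=0$ and $\lambda=1/2$. The conditional expectation of the integrand is at most $-(g\wedge M)/4$ where $g\ge2b$, and at most $b+B/2$ elsewhere. Letting $M\to\infty$ shows that $g$ is $P$-integrable. Now $\lambda=1$ and $M\to\infty$ in (4) give $R_P(g)\le R_P(F)$. Every convex function on $\Omega$ is an increasing limit of bounded convex functions. Hence $g\in\mathcal M(P)$, which proves (a).

*Step II: signs with convex weights.* We first record two consequences of (A2–3).

If $g\in\mathcal M(P)$, then $(f+g)/2$ has the same risk as $f$ and $g$. So $Y$ lies strictly between $f(X)$ and $g(X)$ with probability zero. By (A2), $g=f$ on $\Omega_o$.

By (A3), $f\pm\lambda\phi$ is convex for smooth $\phi\ge0$ with compact support in $\Omega_o$ and small $\lambda$. Lemma 1 shows that $f$ is the conditional median on $\Omega_o$. Put $r(x,a):=2\int_0^ap(x,f(x)+y)\,dy$ for $|a|\le c$, so that $r(x,0)=0$ and $2c\le\partial r/\partial a\le2/c$. Then

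$$P(\phi\operatorname{sgn}(y-\ell))=-\int\phi\,r(x,\ell-f)\,dx\tag{5}$$

for bounded $\phi$ vanishing outside $\Omega_o\cap\{|\ell-f|\le c\}$.

The next lemma is where the dimension enters. It uses only (A2) and (5). Let $e(m):=m^{-1/2}$ for $d\le5$, $e(m):=m^{-1/2}\log n$ for $d=6$, and $e(m):=m^{-3/d}$ for $d\ge7$.

**Lemma 2.** *Let $Q\in\mathcal N_n$ and $\sigma=\sigma_{C,\ell}$, where $C$ has side $s$, its interior lies in $\Omega_o$, and $m:=Ns^d\ge1$. Then*

$$Q(C)\lesssim s^d\quad\text{and}\quad|Q\sigma-P\sigma|\lesssim s^dm^{-1/2}.\tag{6}$$

*Suppose also that $|\ell-f|\le A\le c$ on $C$. If $F$ is convex and $\Lambda$-Lipschitz on $C$ and has a zero in $C$, then*

$$|Q(\sigma F)|\lesssim\Lambda s^{d+1}\bigl(A+e(m)\bigr).\tag{7}$$

*Proof.* We have $\operatorname{sd}_Q(S_{C,\ell})\le(Q(C)/N)^{1/2}$ and $P(C)\lesssim s^d$. So (2), first with $\ell=-\infty$ and then with general $\ell$, gives (6).

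Let $\delta=us$, where $u\in[m^{-2/d},1]$ is a power of two. Then $\delta\ge n^{-2}$. Sums over $v$ extend over the $O(u^{-d})$ points of $\delta\mathbb Z^d$ in the closure of $C$. Put

$$\mu_v:=Q(\sigma\psi_{\delta,v}),\quad q_v:=Q(1_C\psi_{\delta,v}),\quad D_Q:=\sum_v\mu_v^2,\quad D^o_Q:=\sum_vq_v^2 .$$

The U-statistic $V=V_{C,\ell,\delta}$ has mean $D_Q$. Its kernel is bounded by one and has absolute mean $D_Q^o$. By Jensen's inequality, the conditional mean of the kernel given one argument has second moment at most $\sum_vq_v\mu_v^2\le(D_Q^o)^{1/2}D_Q$. With $\gamma_Q:=(D^o_Q)^{1/2}/N$, the variance formula for U-statistics yields

$$\operatorname{sd}_Q(V)\le2(D_Q\gamma_Q)^{1/2}+2\gamma_Q\le D_Q/2+4\gamma_Q .$$

The same holds for $P$, so (2) implies

$$D_Q\le6D_P+8\gamma_Q+32\gamma_P+2n^{-2}.$$

Now $D_P^o\lesssim s^{2d}u^d$ and $N^{-2}\le s^{2d}u^d$, while $D_P\lesssim A^2s^{2d}u^d$ by (5). Taking first $\ell=-\infty$, for which $D=D^o$, and then the given $\ell$, we obtain

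$$D_Q^o\lesssim s^{2d}u^d,\qquad D_Q\lesssim s^{2d}\bigl(A^2u^d+u^{d/2}/m\bigr).\tag{8}$$

Extend $F$ to a convex $\Lambda$-Lipschitz function on $\mathbb R^d$. With the standard basis vectors $\mathbf e_i$, set

$$\Delta_v:=\sum_{i=1}^d\bigl(F(v+d\delta\mathbf e_i)+F(v-d\delta\mathbf e_i)-2F(v)\bigr).$$

Then $0\le\Delta_v\lesssim\Lambda\delta$. Telescoping along grid lines gives $\sum_v\Delta_v\lesssim\Lambda\delta u^{1-d}$. Hence

$$\sum_v\Delta_v^2\lesssim(\Lambda s)^2u^{3-d}.\tag{9}$$

The cube $v+[-\delta,\delta]^d$ lies in the convex hull of the points $v\pm d\delta\mathbf e_i$. So on this cube $F$ exceeds a supporting affine function at $v$ by at most $\Delta_v$. The interpolation operator $I_\delta F:=\sum_vF(v)\psi_{\delta,v}$ reproduces affine functions. It follows that, on $C$,

$$|F-I_\delta F|\le\sum_v\Delta_v\psi_{\delta,v},\qquad I_\delta F-I_{2\delta}F=\sum_vc_v\psi_{\delta,v}\quad(\text{if }u<1),$$

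where $c_v=F(v)-I_{2\delta}F(v)$ satisfies $|c_v|\le\Delta_v$. By (8), (9) and the Cauchy–Schwarz inequality,

$$|Q(\sigma(I_\delta F-I_{2\delta}F))|\lesssim\Lambda s^{d+1}\bigl(Au^{3/2}+u^{(6-d)/4}m^{-1/2}\bigr),$$

$$|Q(\sigma(F-I_\delta F))|\lesssim\Lambda s^{d+1}u^{3/2}.$$

Since $|F|\lesssim\Lambda s$ on $C$, the first bound with $u=1$ also holds for $Q(\sigma I_sF)$. Sum the first bound over all admissible $u$, and use the second for the smallest one, which is less than $2m^{-2/d}$. This proves (7). □

*Step III: a variational inequality.* Fix $Q\in\mathcal N_n$ and $g\in\mathcal M(Q)$, and put $w:=g-f$ and $M:=12/c^2$. Let $\eta\in(0,1/d]$ be a constant to be chosen later. Implicit constants do not depend on $\eta$, but the required size of $n$ may. Let

$$4\eta^{-2}\epsilon_n\le A\le A_o,\qquad h:=A^{1/2},\tag{10}$$

where $A_o$ is a sufficiently small constant.

Suppose that $|w|\le A$ on the closed ball $B(t,(M+2)h)\subset\Omega_o$. Let $\tilde g$ be convex on $\Omega$. Assume that $\chi:=\tilde g-g$ does not change sign, satisfies $|\chi|\le A$, and vanishes outside $B(t,Mh)$. We claim that

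$$\int\chi\,r(x,w)\,dx\ge-O(\eta)A^2h^d.\tag{11}$$

The convex functions $f-f_t$, $g-f_t$ and $\tilde g-f_t$ are $O(A)$ on $B(t,(M+2)h)$. Hence they are $O(h)$-Lipschitz on $B(t,(M+1)h)$, and so are $w$ and $\chi$.

Cover $B(t,Mh)$ by the dyadic cubes $C$ of side $s\in(\eta h/2,\eta h]$ that meet it. Then $m=Ns^d\ge N\epsilon_n^{d/2}\ge1$. The definition of $\epsilon_n$ gives $m^{-1/2}\le e(m)\lesssim\epsilon_n\le\eta A$.

On each cube $C$ the function $g-f_t$ oscillates by $O(\eta A)$. So there is $\ell\in\mathcal L$ with $|\ell-g|\lesssim\eta A$ on $C$, such that $\ell>g$ on $C$ if $\chi\ge0$, and $\ell<g$ on $C$ otherwise. In both cases Lemma 1 implies

$$\sum_CQ(\sigma_{C,\ell}\,\chi)\le0 .$$

Fix $x_C\in C$. On $C$, the function $\chi-\chi(x_C)$ is a difference of two convex $O(h)$-Lipschitz functions vanishing at $x_C$. By (7), (6) and (5),

$$Q(\sigma_{C,\ell}\,\chi)=\chi(x_C)P\sigma_{C,\ell}+O(\eta A^2s^d)=-\int_C\chi\,r(x,w)\,dx+O(\eta A^2s^d).$$

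Summation over $C$ proves (11).

*Step IV: halving the error.* We show that for small enough $\eta$, and $A$ as in (10),

$$|w|\le A\text{ on }B(t,(2M+2)h)\subset\Omega_o\quad\text{implies}\quad|w(t)|\le A/2.\tag{12}$$

We perturb $g$ by planes and cones, the multivariate versions of the extremal functions in [5, Section 3]. Let $\theta\in(0,1/2)$ be a small constant.

Suppose first that $w(t')<-\theta A$ for some $t'\in B(t,Mh)$. Take $\tilde g:=\max(g,f_{t'}-\theta A/2)$. The set $\{\chi>0\}$ is convex and contains $t'$. It misses the boundary of $B(t',Mh)$, where $g\ge f_{t'}$ by (A3). So it lies within this ball, and $0\le\chi\le A$.

On $\{\chi>0\}$ we have $w<-\theta A/2$. Moreover $\chi(t')>\theta A/2$, so the Lipschitz bound gives $\int\chi\gtrsim\theta^{d+1}Ah^d$. Hence

$$-\int\chi\,r(x,w)\,dx\gtrsim\theta^{d+2}A^2h^d .$$

This contradicts (11) if $\eta$ is a small multiple of $\theta^{d+2}$. Thus

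$$w\ge-\theta A\quad\text{on }B(t,Mh).\tag{13}$$

Suppose next that $w(t)>A/2$. Let $\tilde g$ be the supremum of all affine minorants $\ell$ of $g$ with $\ell(t)\le g(t)-A$. Then $g-A\le\tilde g\le g$ and $\chi(t)=-A$.

We check that $\chi(x)=0$ if $|x-t|\ge Mh$. Let $\ell$ support $g$ at $x$. By convexity and (A3), the slope of $\ell-f_t$ along the ray from $t$ through $x$ is at least $(cM^2/2-2)A/(Mh)$. At distance $h$ from $t$ we have $\ell-f_t\le g-f_t\le(1+1/(2c))A$. Therefore

$$\ell(t)-f(t)\le\Bigl(1+\frac1{2c}-\frac{cM}2+\frac2M\Bigr)A\le-2A .$$

So $\ell(t)\le g(t)-A$, and $\tilde g(x)=g(x)$.

By the Lipschitz bounds, $\chi\le-A/2$ and $w\ge A/4$ on a ball around $t$ with radius of order $h$. Together with (13) this gives

$$\int\chi\,r(x,w)\,dx\le\bigl(-c'+O(\theta)\bigr)A^2h^d$$

with a constant $c'>0$. For small $\theta$ and $\eta$ this contradicts (11). So (12) holds.

Finally, let $K\subset\Omega_o$ be compact and $A_j:=2^{-j}A_*$ for $j\ge0$. Let $K_j$ be the closed neighborhood of $K$ with radius $(2M+2)\sum_{i\ge j}A_i^{1/2}$. Choose the constant $A_*\le A_o$ so small that $K_0\subset\Omega_o$. By step I and the uniqueness of $f$ on $\Omega_o$, for large $n$ we have $|w|\le A_*$ on $K_0$, uniformly in $Q$ and $g$. By (12), the bound $|w|\le A_j$ on $K_j$ implies $|w|\le A_{j+1}$ on $K_{j+1}$, as long as $A_j\ge4\eta^{-2}\epsilon_n$. Hence $|w|\le4\eta^{-2}\epsilon_n$ on $K$. □

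*Proof of Theorem 2.* Write $\delta=\delta_n$ and $\epsilon=\delta^\beta\asymp(N\delta)^{-1/2}$, and let $Q,g,w$ be as before. Equation (5) holds by assumption.

An interval $I$ of length at most $\delta$ splits into dyadic intervals of length at least $1/N$, at most two of each length, and at most two remainders. Each remainder is contained in a dyadic interval with length in $[1/N,2/N)$. So (6) gives $|(Q-P)(1_I\operatorname{sgn}(y-\ell))|\lesssim\epsilon\delta$.

For $|a|\le c/2$, the function $f+a$ can be approximated on $I$ from either side, within $O(\epsilon)$, by some $\ell\in\mathcal L$. Split longer intervals into such pieces and integrate over level sets. For every unimodal $\phi:\Omega\to[0,1]$ we obtain

$$Q\bigl(\phi\operatorname{sgn}(\pm(f+a-y))\bigr)\ge\pm\int\phi\,r(x,a)\,dx-O(\epsilon)\Bigl(\int\phi+\delta\Bigr).\tag{14}$$

Put $B:=\sup_\Omega(f-g)^+$. Step I, convexity of $g$ and Lipschitz continuity of $f$ imply that $B\to0$ uniformly in $Q$ and $g$.

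Let $t\in[\delta,1-\delta]$, and suppose that $A:=w(t)$ exceeds a large multiple of $B+\epsilon$. By convexity, $w\ge A/2$ on a closed interval $I$ of length $\delta/2$ with endpoint $t$. Let $g_\lambda$ be the greatest convex minorant of $g-\lambda1_I$. As $\lambda\downarrow0$, the functions $(g-g_\lambda)/\lambda\in[0,1]$ converge pointwise to a trapezoid $\phi$. It equals one on $I$, and it falls linearly to zero across the two maximal, possibly degenerate, intervals adjacent to $I$ on which $g$ is affine.

On those two intervals $w$ is concave, so $w\ge A\phi/2-B$ everywhere. Apply (14) to $(\phi-1/2)^+$ with $a=(A\wedge c)/8$, and to $\phi\wedge\frac12$ with $a=-B$. With Lemma 1 this gives

$$0\ge Q(\phi\operatorname{sgn}(g-y))\ge\bigl(c'(A\wedge c)-O(B+\epsilon)\bigr)\int\phi$$

for a constant $c'>0$. Hence $w\lesssim B+\epsilon$ on $[\delta,1-\delta]$.

Now suppose that $B\ge\epsilon$, and choose $t$ with $w(t)\le-3B/4$. The function $\phi:=(f_t-B/2-g)^+/B$ is unimodal, $g+B\phi$ is convex, and $\phi(t)\ge1/4$. At a point of $[\delta,1-\delta]$ at distance $\delta$ from $t$ we have $g-f_t\lesssim B$. By convexity, $\int\phi\gtrsim\delta$. Since $g<f-B/2$ on $\{\phi>0\}$, Lemma 1 and (14) give $0\ge(cB-O(\epsilon))\int\phi$. Thus $B\lesssim\epsilon$. □

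## 5. Lower bounds

Let $P_f$ be the distribution under which $X$ is uniform on $\Omega$ and $Y-f(X)$ is standard Gaussian and independent of $X$.

**Theorem 3.** *Let $f\in C^2(\mathbb R^d)$, with all eigenvalues of its Hessian in $[2\lambda,1/(2\lambda)]$ for some $\lambda>0$.*

*(a) Let $d\ge1$, and let $K\subset\Omega$ be a closed ball of positive radius. There is $c_o>0$ with the following property. If $\mathbb P_{P_g}(g\le\hat U)\ge1-\alpha$ for all bounded convex $g$, then*

$$\liminf_{n\to\infty}\mathbb P_{P_f}\Bigl(\sup_K(\hat U-f)\ge c_o\rho_n^{2/(d+4)}\Bigr)\ge1-\alpha .$$

*(b) Let $d\ge7$ and $t\in\Omega$. There is $c_o>0$ with the following property. Suppose that $\mathbb P_Q(g(t)\le\hat U(t))\ge1-\alpha$ whenever $g\in\mathcal M(Q)$, the design under $Q$ is uniform, and $1/2\le dQ/dP_f\le3/2$. Then*

$$\liminf_{n\to\infty}\mathbb P_{P_f}\Bigl(\hat U(t)-f(t)\ge c_o\,n^{-2/(d+4+1/15)}\Bigr)\ge1-\alpha .$$

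For two-sided bands the same bounds apply to the width, with probability at least $1-2\alpha-o(1)$. Since $P_f$ satisfies (A1–3), Theorems 1 and 3 give the dichotomy stated in the introduction. Part (a) is the standard argument (cf. [3, 4]) and is included for completeness. The constant $1/15$ in (b) has not been optimized.

*Proof of part (a).* Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)>0$ and Hessian of norm at most $\lambda$. There are $J\asymp\epsilon^{-d/2}$ convex functions $f_j=f+\epsilon\chi((\cdot-t_j)/\epsilon^{1/2})$ whose bumps have disjoint supports in $K$. The average of the measures $P_{f_j}^n$ has $\chi^2$-divergence at most $J^{-1}\exp(O(n\epsilon^{2+d/2}))$ from $P_f^n$. This tends to zero if $\epsilon$ is a small multiple of $\rho_n^{2/(d+4)}$. Under each $P_{f_j}^n$, the event $\max_i(\hat U-f)(t_i)\ge\epsilon\chi(0)$ has probability at least $1-\alpha$. □

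*Proof of part (b), step I: a random convex function.* Put

$$\epsilon:=n^{-2/(d+4+1/15)},\qquad R:=\epsilon^{1/6},\qquad\omega:=R^{7/4},\qquad\tau:=R^{8/3}.$$

We use local coordinates $x=(u,z)\in\mathbb R\times\mathbb R^{d-1}$, the covariate being $t+\epsilon^{1/2}x$. For large $n$ the domain contains $[-2,2]^d$. The expected number of observations per unit volume is

$$m:=n\epsilon^{d/2}/|\Omega|\asymp\epsilon^{-2}R^{-1/5}=R^{-61/5}.$$

In these coordinates $f/\epsilon$ satisfies the Hessian bounds of the theorem. Fix a smooth $T_o\ge0$ with compact support in $(-1,1)^d$ and $\partial_u^2T_o(0)>0$. We take it so small that the Hessian of

$$F:=f/\epsilon+\partial_u^2T_o$$

has all eigenvalues in $[\lambda,1/\lambda]$.

Let $F_v(z):=\min_u(F(u,z)-vu)$, with minimizer $u_v(z)$. Then $F_v-\lambda|z|^2/2$ is convex, $\partial_vF_v=-u_v$ and $\partial_vu_v\in[\lambda,1/\lambda]$. Also $u_v$ is $O(1)$-Lipschitz in $z$.

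Let $\phi$ be smooth, supported in $(-1,1)^{d-1}$ and equal to one on $[-1/2,1/2]^{d-1}$. For $j\in\mathbb Z$ define

$$A_j(z):=\frac\lambda8+\gamma\sum_{i\in\mathbb Z^{d-1}}\phi\Bigl(\frac zR-i\Bigr)\Bigl(a_{ji}+b_{ji}\cdot\Bigl(\frac zR-i\Bigr)\Bigr)+\gamma R^{3/2}\sum_{i\in\mathbb Z^{d-1}}\phi\Bigl(\frac z\omega-i\Bigr)\xi_{ji}.$$

Here all $a_{ji}$, all $\xi_{ji}$ and all coordinates of the $b_{ji}\in\mathbb R^{d-1}$ are independent, with a common smooth density supported in $[-1,1]$. For a small constant $\gamma>0$ we have $0\le A_j\le\lambda/4$, and the Hessian of $R^2A_j$ has norm at most $\lambda$. Therefore

$$G(u,z):=\max_{j\in\mathbb Z}\bigl(jRu+F_{jR}(z)-R^2A_j(z)\bigr)$$

is convex. Choosing $jR$ closest to $\partial_uF(u,z)$ shows that $F-R^2/\lambda\le G\le F$.

The pieces with indices $j-1$ and $j$ meet at

$$u=s_j(z):=\bar s_j(z)+R\bigl(A_j(z)-A_{j-1}(z)\bigr),\qquad\bar s_j(z):=\frac1R\int_{(j-1)R}^{jR}u_v(z)\,dv .$$

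We have $\bar s_{j+1}-\bar s_j\ge\lambda R$ and $|s_j-\bar s_j|\le\lambda R/4$. So $s_j(z)$ increases in $j$, and $G(\cdot,z)$ is affine between consecutive points $s_j(z)$. Both $s_j$ and $\bar s_j$ are $O(1)$-Lipschitz.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. For large $n$ the function

$$g:=\epsilon\max\bigl(G,\;F-R^2\chi/\lambda\bigr)$$

is convex. It equals $\epsilon G$ on $[-1,1]^d$ and $f$ outside $[-2,2]^d$. Moreover,

$$w:=g-f=\epsilon\,\partial_u^2T_o+O(\epsilon R^2).\tag{15}$$

In particular, at the covariate value $t$ we have $g\ge f+c_o\epsilon$ for every realization.

*Step II: a distribution with convex fit $g$.* Let $J:=3(d+14)$. Choose a smooth $\zeta$, supported in $[-1,1]$, with $\zeta\le\zeta(0)=1$ and with vanishing moments of all orders below $J$. A shifted and rescaled $J$-th derivative of a bump function will do. Put

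$$T(u,z):=T_o(u,z)\Bigl(1-\sum_j\zeta\Bigl(\frac{u-s_j(z)}\tau\Bigr)\Bigr).$$

Since $\tau=o(R)$, the $j$-th summand is supported in the strip $|u-\bar s_j(z)|<\lambda R/2$. These strips are nonrandom and disjoint. So $T\ge0$, and $T$ vanishes on the hypersurfaces $u=s_j(z)$. Two integrations by parts in $u$ give

$$\int\tilde g\,\partial_u^2T\,dx\ge0\ \text{ for all convex }\tilde g,\qquad\int g\,\partial_u^2T\,dx=0.\tag{16}$$

For a function $H$ of $x$ with $|H|\le1/2$, let $Q_H$ have density $1-H(x)\operatorname{sgn}(y-f(x))$ with respect to $P_f$. Its design is uniform. With $\Phi$ the standard Gaussian distribution function and $q:=2\Phi(w)-1$, a direct calculation gives

$$\mathbb E_{Q_H}\bigl(\operatorname{sgn}(g-Y)\mid x\bigr)=q+H(1-|q|).$$

We choose

$$H:=\frac{\kappa\epsilon\,\partial_u^2T-q}{1-|q|},\qquad\kappa:=(2/\pi)^{1/2},$$

so that this conditional expectation equals $\kappa\epsilon\,\partial_u^2T$. The bound $|H|\le1/2$ is checked below. By (16), every integrable convex $\tilde g$ satisfies

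$$R_{Q_H}(\tilde g)-R_{Q_H}(g)\ge Q_H\bigl((\tilde g-g)\operatorname{sgn}(g-y)\bigr)\ge0 .$$

Thus $g\in\mathcal M(Q_H)$. It remains to show that the mixture $\mathbb E\,Q_H^n$ has total variation distance $o(1)$ from $P_f^n$. From here on, $\mathbb E$ refers to the random coefficients.

The main part of $H$ is $H^*:=\sum_jH_j$, where

$$H_j:=-\kappa\epsilon\,\partial_u^2\Bigl[T_o\,\zeta\Bigl(\frac{u-s_j(z)}\tau\Bigr)\Bigr]=\sum_{\nu=0}^2c_\nu(x)\,\zeta^{(\nu)}\Bigl(\frac{u-s_j(z)}\tau\Bigr).\tag{17}$$

The functions $c_\nu$ are nonrandom, and $|c_\nu|\lesssim\epsilon/\tau^2=R^{2/3}$. From (15) and $q=\kappa w+O(\epsilon^3)$ we get $H-H^*=O(\epsilon R^{2/3})$. Both functions vanish outside $[-2,2]^d$. In particular $H\to0$ uniformly.

The squared Hellinger distance between $Q_H^n$ and $Q_{H^*}^n$ is therefore $O(m\epsilon^2R^{4/3})=o(1)$, uniformly in the coefficients. So we may replace $H$ by $H^*$.

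*Step III: the mixture cannot be detected.* Let primes denote an independent copy of all coefficients. One plus the $\chi^2$-divergence of $\mathbb E\,Q_{H^*}^n$ from $P_f^n$ equals

$$\mathbb E\Bigl(1+\frac mn\int H^*H^{*\prime}\,dx\Bigr)^n\le\mathbb E\exp\Bigl(\sum_{j,i}Z_{ji}\Bigr),\qquad Z_{ji}:=m\int_{\mathbb R\times C_i}H_jH_j'\,dx,$$

where $C_i:=R(i+[-1/2,1/2)^{d-1})$. Only $O(R^{-d})$ of the $Z_{ji}$ are not identically zero.

Group the indices $(j,i)\in\mathbb Z^d$ by their residues modulo 3. Within a group the $Z_{ji}$ depend on disjoint sets of coefficients, so they are independent. By Hölder's inequality it suffices to prove that, uniformly in $Z=Z_{ji}$,

$$\mathbb E\exp(3^dZ)\le1+o(R^d).\tag{18}$$

We use the following consequence of Taylor's formula and the vanishing moments of $\zeta$. If $p$ has bounded support and bounded derivatives up to order $J$, then for $\nu\le2$, $y_o\in\mathbb R$ and $\varrho\ge0$,

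$$\Bigl|\int\zeta^{(\nu)}\Bigl(\frac{y_o-\varrho y}\tau\Bigr)p(y)\,dy\Bigr|\lesssim(1+\varrho/\tau)^{-J}.\tag{19}$$

*The mean of $Z$.* Let $\mathcal A$ be generated by the coefficients $a$ and $b$ of both copies. For each $z$, one of the variables $\xi_{j\cdot}$ enters $s_j(z)$ with coefficient $\gamma R^{5/2}$. Since $\tau/R^{5/2}=R^{1/6}$, (17) and (19) give $|\mathbb E(H_j(x)\mid\mathcal A)|\lesssim R^{J/6}$. The two copies are conditionally independent, so

$$|\mathbb E(Z\mid\mathcal A)|\lesssim mR^{J/3}\lesssim R^{d+1}.\tag{20}$$

*The tails of $Z$.* Intersect $C_i$ with the cubes $\omega(i'+[-1/2,1/2)^{d-1})$. This splits $Z$ into $O((R/\omega)^{d-1})$ terms, each of size $O(mR^{4/3}\tau\omega^{d-1})$. Given $\mathcal A$, they form $3^{d-1}$ groups of independent variables. The root of the sum of their squared bounds is of order

$$mR^{4/3}\tau(R\omega)^{(d-1)/2}\asymp R^{-41/5+11(d-1)/8}\le R^{1/20},$$

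because $d\ge7$. By Hoeffding's inequality and (20), there is $c'>0$ such that

$$\mathbb P(|Z|>y)\lesssim\exp\bigl(-c'y^2R^{-1/10}\bigr)\quad\text{for }y\ge1.\tag{21}$$

*The second moment of $Z$.* We have

$$\mathbb EZ^2=m^2\iint\bigl(\mathbb E\,H_j(x)H_j(\tilde x)\bigr)^2\,dx\,d\tilde x,$$

where $x=(u,z)$ and $\tilde x=(\tilde u,\tilde z)$ range over the part of the $j$-th strip with $z,\tilde z\in C_i$. This set has volume $O(R^d)$. Since $s_j$ is $O(1)$-Lipschitz, the integrand vanishes unless $|u-\tilde u|\lesssim\tau+|z-\tilde z|$.

Fix $z\ne\tilde z$, and condition on all coefficients except $(a_{ji},b_{ji})$. Put

$$a:=a_{ji}+b_{ji}\cdot(z/R-i),\qquad b:=b_{ji}\cdot\frac{\tilde z-z}{|\tilde z-z|}.$$

The pair $(a,b)$ has a smooth density whose support and derivatives are bounded uniformly in $z,\tilde z$. Up to additive constants,

$$s_j(z)=\gamma Ra,\qquad s_j(\tilde z)=\gamma Ra+\gamma|\tilde z-z|\,b .$$

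Integrate first over $b$, using (19). Then integrate over $a$, noting that $H_j(x)\ne0$ confines $a$ to an interval of length $O(\tau/R)$. This gives

$$|\mathbb E\,H_j(x)H_j(\tilde x)|\lesssim R^{4/3}\,\frac\tau R\,\bigl(1+|z-\tilde z|/\tau\bigr)^{-J}.$$

Since $2J>d$, it follows that

$$\mathbb EZ^2\lesssim m^2R^{8/3}(\tau/R)^2\,\tau^dR^d\asymp R^{d-92/5+8d/3}\le R^{d+4/15},\tag{22}$$

again because $d\ge7$.

Finally,

$$\exp(3^dZ)\le1+3^dZ+O(Z^2)+\exp(3^d|Z|)\,1\{|Z|>1\}.$$

Taking expectations and using (20), (21) and (22) proves (18). □
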